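# Optimal modulus-based iteration method for a class of nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the complementarity problem for $Az+\Psi(z)$, where $A$ is symmetric with spectrum in $[\lambda_{\min},\lambda_{\max}]$ and $\Psi$ has Lipschitz constant $L<\lambda_{\min}$. We construct a modulus-based iteration that uses one product with $A$ and one evaluation of $\Psi$ per step and converges globally with the factor

$$\gamma_*=\max\left\{\frac{\sqrt{\lambda_{\max}-L}-\sqrt{\lambda_{\min}-L}}{\sqrt{\lambda_{\max}-L}+\sqrt{\lambda_{\min}-L}},\ \frac{L}{\lambda_{\min}}\right\}.$$

We prove that this is the smallest dimension-independent factor for deterministic methods that access $A$ through products and linear systems. This remains true if each step evaluates $\Psi$ and its derivatives at any fixed number of points and solves any fixed number of coupled systems exactly, with arbitrary, adaptively chosen parameter matrices. In particular, for linear complementarity problems of large enough dimension, Newton-type methods of this kind need order $\sqrt\kappa\log(1/\varepsilon)$ successive linear solves in the worst case, where $\kappa=\lambda_{\max}/\lambda_{\min}$. The lower bound extends to randomized methods whose systems are uniformly stable and are solved to a positive tolerance.

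**Keywords** Nonlinear complementarity problems · Modulus-based iteration · Optimal convergence factor · Lower bounds · Newton-type methods

**Mathematics Subject Classification** 90C33 · 65F10 · 65K15 · 65Y20

## 1 Introduction

This paper concerns the problem of finding $z\in R^n$ such that

$$z\ge0,\qquad w=Az+\Psi(z)\ge0,\qquad z^Tw=0. \tag{1.1}$$

Vector inequalities are componentwise and all norms are Euclidean. Throughout, $0\le L<\lambda_{\min}<\lambda_{\max}$ are given numbers, and

$$A=A^T,\quad \sigma(A)\subset[\lambda_{\min},\lambda_{\max}],\quad \|\Psi(y)-\Psi(z)\|\le L\|y-z\|\quad (y,z\ge0). \tag{1.2}$$

A constant $\Psi$ gives the linear complementarity problem, which arises in contact and obstacle problems and in quadratic programming; see Cottle et al. (1992).

Modulus-based methods turn (1.1) into a fixed-point equation that contains a parameter matrix $\Omega$; see Dong and Jiang (2009) and Bai (2010). Zheng and Yin (2013) introduced accelerated variants, and Xia and Li (2015) treated nonlinear terms. Huang and Ma (2018) combined these developments and optimized their convergence bound over $\Omega=\omega I$. When the systems with $\Omega+A$ are solved exactly, their Theorem 3.3 gives $\omega=\sqrt{\lambda_{\min}\lambda_{\max}}$ and the factor

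$$f=\frac{\sqrt\kappa-1+2L_1}{\sqrt\kappa+1},\qquad \kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad L_1=\frac{L}{\lambda_{\min}}. \tag{1.3}$$

This leaves open how fast any choice of parameters can be. Once $\Omega$ may depend on the iterates, the question also includes active-set, semismooth Newton and interior point methods. The familiar bounds for these methods depend on $n$; see Kojima et al. (1989), and Vladu (2025) and Ma et al. (2026) for recent work. One might expect adaptive parameters to improve the dimension-independent rate too, since reweighted linear systems give such an improvement, up to logarithms, for $\ell_\infty$ regression (Carmon et al. 2020).

We answer the question for the class (1.2). Put

$$\kappa_L=\frac{\lambda_{\max}-L}{\lambda_{\min}-L},\qquad \rho=\frac{\sqrt{\kappa_L}-1}{\sqrt{\kappa_L}+1},\qquad \gamma_*=\max\{\rho,L_1\}. \tag{1.4}$$

We attain the factor $\gamma_*$ without solving any linear system. We then prove that no deterministic method based on linear systems and local evaluations of $\Psi$, in the sense of Definition 4.1, has a smaller factor in all dimensions. Thus, in the worst case, a Newton system is worth no more than one matrix-vector product.

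The closest upper bounds come from first-order methods. Accelerated schemes for a gradient plus a monotone map were given by Chen et al. (2017) and Lee et al. (2026). Such schemes already yield the order $\sqrt{\kappa_L}+L/(\lambda_{\min}-L)$ of steps per digit, so our contribution to the upper bound is the exact factor. Upadhyaya et al. (2026) gave an exactly optimal method for a different class, in which the whole map is a gradient.

Our lower bounds use the resisting oracle of Nemirovsky and Yudin (1983) and the tridiagonal example in Nesterov (2004). Woodworth and Srebro (2016) divided such a chain between two functions to defeat proximal oracles, and Arjevani and Shamir (2017) treated second-order oracles. Those constructions hide the functions from the method. Here the orthant is known, and the parameter matrices may be adapted to it. We overcome this by a parity argument: $|x|$ is even in $x$, whereas every linear image of $x$ is odd.

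Section 2 presents the method, and Sect. 3 proves its convergence. The lower bounds and the optimality theorem are in Sect. 4. Section 5 compares the factors numerically, and Sect. 6 concludes.

## 2 Optimal modulus-based iteration method

We write $x_+=(|x|+x)/2$. Two standard facts will be used; see Facchinei and Pang (2003).

**Lemma 2.1** *Under (1.2), the problem (1.1) has a unique solution $z^*$. Moreover, for all $x,\bar x\in R^n$,*

$$(x_+-\bar x_+)^T\big[(x-\bar x)-(x_+-\bar x_+)\big]\ge0. \tag{2.1}$$

For a parameter $\gamma\in[\gamma_*,1)$, define

$$\tau=\frac{(1-\gamma)^2}{\lambda_{\min}-L},\qquad B=\frac{\tau(A-LI)-(1+\gamma^2)I}{2\gamma},\qquad \Phi(z)=\frac{\tau(\Psi(z)+Lz)}{\gamma(1-\gamma)}.$$

This gives the splitting

$$\tau(Az+\Psi(z))=(1+\gamma^2)z+2\gamma Bz+\gamma(1-\gamma)\Phi(z). \tag{2.2}$$

**Lemma 2.2** *We have $\|B\|\le1$, and $z\mapsto\Phi(z)-z$ is nonexpansive on $R^n_+$.*

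*Proof* Since $\gamma\ge\rho$, we have $\kappa_L(1-\gamma)^2\le(1+\gamma)^2$. Hence the spectrum of $\tau(A-LI)$ lies in $[(1-\gamma)^2,(1+\gamma)^2]$, which proves the first claim.

Put $\alpha=\tau/(\gamma(1-\gamma))$. The condition $\gamma\ge L_1$ is equivalent to $\alpha L\le1$. Therefore $\Phi(z)-z=\alpha\Psi(z)-(1-\alpha L)z$ has Lipschitz constant at most one. □

Let $w^*=Az^*+\Psi(z^*)$ and $x^*=z^*-\tau w^*/(1-\gamma^2)$. Complementarity and (2.2) give the fixed-point equations

$$x^*=-\frac{\gamma}{1-\gamma^2}\big[2\gamma z^*+2Bz^*+(1-\gamma)\Phi(z^*)\big],\qquad z^*=x^*_+. \tag{2.3}$$

The method keeps a separate approximation for each of the three terms in the bracket.

**Algorithm 2.1** Choose $\gamma\in[\gamma_*,1)$ and $z^0\ge0$. Set $v^0=v^1=z^0$ and $g^1=\Phi(z^0)$. For $k=1,2,\ldots$, compute

$$\begin{aligned}
x^k&=-\frac{\gamma}{1-\gamma^2}\big[2\gamma v^{k-1}+2Bv^k+(1-\gamma)g^k\big],& z^k&=x^k_+,\\
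e^k&=\Phi(z^k)-g^k,& y^k&=(x^k-\gamma e^k)_+,
\end{aligned}$$

and set

$$\begin{aligned}
v^{k+1}&=\gamma^2v^{k-1}+(1-\gamma)(y^k+\gamma z^k),\\
g^{k+1}&=g^k+(1-\gamma^2)e^k+(1-\gamma)(y^k-z^k).
\end{aligned}$$

Computing $z^k$ takes $k$ evaluations of $\Psi$, alternating with $k$ products with $A$. If $L=0$ and the positive parts are omitted, the recursion for $v^k$ is the second-order Richardson, or heavy-ball, iteration (Golub and Varga 1961; Polyak 1964).

## 3 Convergence analysis for the case of symmetric positive definite matrix

We build a Lyapunov function from quadratic inequalities, in the manner of Lessard et al. (2016). The following identity is the main step.

**Lemma 3.1** *Let $0<\gamma<1$ and $H(p,g)=2\|p\|^2+\gamma(1-\gamma)\|g\|^2$. For arbitrary $p,g,e,y,z\in R^n$, put*

$$x=-\frac{\gamma(2p+(1-\gamma)g)}{1-\gamma^2},\qquad p'=\gamma p+(1-\gamma)(y+\gamma z),$$

*and $g'=g+(1-\gamma^2)e+(1-\gamma)(y-z)$. Then*

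$$\begin{aligned}
\frac{\gamma^2H(p,g)-H(p',g')}{(1-\gamma)(1-\gamma^2)}
={}&2\gamma z^T(x-z)+2y^T(x-\gamma e-y)\\
&+\gamma\big(\|z\|^2-\|g+e-z\|^2\big)+\gamma\|y-z+\gamma e\|^2.
\end{aligned} \tag{3.1}$$

*Proof* On the left, the terms in $\|p\|^2$ cancel. Substitute $2\gamma p=-(1-\gamma^2)x-\gamma(1-\gamma)g$ in the remaining terms. Both sides then expand to

$$\begin{aligned}
&2x^T(y+\gamma z)-(2-\gamma)\|y\|^2-2\gamma y^Tz-\gamma\|z\|^2+2\gamma g^T(z-e)\\
&\qquad-\gamma\|g\|^2-\gamma(1-\gamma^2)\|e\|^2-2\gamma(1-\gamma)e^T(y-z). \qquad\square
\end{aligned}$$

**Theorem 3.1** *Assume (1.2) and let $\gamma\in[\gamma_*,1)$. For every $z^0\ge0$, Algorithm 2.1 satisfies*

$$\|z^k-z^*\|\le\frac{2\gamma^{k-1}}{1-\gamma}\,\|z^0-z^*\|,\qquad k\ge1.$$

*Proof* By (2.3), the values $v=y=z=z^*$, $x=x^*$, $g=\Phi(z^*)$ and $e=0$ are stationary. Let a bar denote the difference from the stationary value. Define $p^k=\gamma\bar v^{k-1}+B\bar v^k$ and

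$$V_k=2\big(\|\bar v^k\|^2+2\gamma(\bar v^k)^TB\bar v^{k-1}+\gamma^2\|\bar v^{k-1}\|^2\big)+\gamma(1-\gamma)\|\bar g^k\|^2.$$

By Lemma 2.2, $S_k=2(\|\bar v^k\|^2-\|B\bar v^k\|^2)$ is nonnegative. Since $B$ is symmetric,

$$V_k=H(p^k,\bar g^k)+S_k,\qquad V_{k+1}=H(\bar v^{k+1}+\gamma B\bar v^k,\ \bar g^{k+1})+\gamma^2S_k. \tag{3.2}$$

Apply Lemma 3.1 to $(p^k,\bar g^k,e^k,\bar y^k,\bar z^k)$. The recursions give $x=\bar x^k$, $p'=\bar v^{k+1}+\gamma B\bar v^k$ and $g'=\bar g^{k+1}$. The first two terms on the right of (3.1) are nonnegative by (2.1). The third is nonnegative by Lemma 2.2, because

$$\bar g^k+e^k-\bar z^k=(\Phi(z^k)-z^k)-(\Phi(z^*)-z^*).$$

Together with (3.2), this proves $V_{k+1}\le\gamma^2V_k$.

Initially $\|\bar g^1\|\le2\|z^0-z^*\|$, and so

$$V_1\le\big[2(1+\gamma)^2+4\gamma(1-\gamma)\big]\|z^0-z^*\|^2\le8\|z^0-z^*\|^2.$$

Finally, the Cauchy–Schwarz inequality gives

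$$\|\bar z^k\|\le\|\bar x^k\|\le\frac{\sqrt{\gamma(1+\gamma)H(p^k,\bar g^k)}}{1-\gamma^2}\le\frac{\sqrt{V_k/2}}{1-\gamma},$$

and the assertion follows. □

**Remark 3.1** Theorem 3.1 also covers cocoercive terms of any size. Suppose that $A$ is symmetric, $\sigma(A)\subset[a,b]$ with $0<a<b$, and

$$\|\Psi(y)-\Psi(z)\|^2\le\ell\,(\Psi(y)-\Psi(z))^T(y-z)\qquad(y,z\ge0).$$

Then $A+\frac\ell2I$ and $\Psi(z)-\frac\ell2z$ satisfy (1.2) with $L=\ell/2$, and

$$\gamma_*=\max\left\{\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\ \frac{\ell}{\ell+2a}\right\}.$$

Hence the nonlinear term leaves the factor unchanged as long as $\ell\le\sqrt{ab}-a$. Diagonal maps with slopes in $[0,\ell]$ satisfy the hypothesis.

## 4 Lower bounds and the optimal convergence factor

### 4.1 The class of methods

**Definition 4.1** A *linear stage of width $K$* is specified by $E,F\in R^{Kn\times Kn}$ and $b\in R^{Kn}$. It returns the solution of

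$$Ev+Fy=b,\qquad y=(I_K\otimes A)v, \tag{4.1}$$

where $v$ consists of blocks $v_1,\ldots,v_K\in R^n$. We require $E+F(I_K\otimes A')$ to be nonsingular for every symmetric $A'$ with spectrum in $[\lambda_{\min},\lambda_{\max}]$.

A *method of width $K$* initially knows only $n,\lambda_{\min},\lambda_{\max}$ and $L$. In each step it chooses $K$ points and receives the germ of $\Psi$ at each of them, including the value and any derivatives. It then performs one linear stage. All its choices, and its output $z^N$ after $N$ steps, may be arbitrary functions of the information already received.

Algorithm 2.1 has width one. Each of the following is a single linear stage:

1. A modulus step $(\Omega_k+A)x^{k+1}=(\Omega_k-A)|x^k|+b^k$, with any positive definite $\Omega_k$.
2. A Newton system $(D_1+D_2(A+J))v=b$, where $\|J\|\le L$ and $D_1,D_2$ are nonnegative diagonal matrices with $D_1+D_2$ nonsingular. Active-set, semismooth Newton and interior point systems have this form.
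3. The computation of $K$ vectors of a Krylov sequence with a known preconditioner.

### 4.2 A family of hard problems

Fix $N\ge1$ and put $T=2N+1$. Divide $R^n$, with $n=2m(T+1)$, into layers $t=0,\ldots,T$ of $2m$ coordinates each. Let $J_t^\pm:R^m\to R^n$ be the isometry that places $(\xi,\pm\xi)/\sqrt2$ in layer $t$. For unit vectors $\xi_t,\zeta_t\in R^m$, put

$$u_t=J_t^-\xi_t,\qquad p_t=|u_t|=J_t^+|\xi_t|,\qquad h_t=J_t^+\zeta_t.$$

With $c=(\lambda_{\max}+\lambda_{\min})/2$ and $r=(\lambda_{\max}-\lambda_{\min})/2$, define

$$A_k=cI-r\sum_{t=1}^k\big(u_th_{t-1}^T+h_{t-1}u_t^T\big),\qquad 0\le k\le T. \tag{4.2}$$

The vectors $u_t,h_t$ form an orthonormal family, so $\sigma(A_k)\subset\{\lambda_{\min},c,\lambda_{\max}\}$.

Write $\rho=e^{-\theta}$, so that $c-L=r\cosh\theta$. Put $a_t=\sinh((T+1-t)\theta)$ for $-1\le t\le T+1$. We consider (1.1) with

$$A=A_T,\qquad \Psi(z)=-Lz-ra_{-1}u_0. \tag{4.3}$$

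**Lemma 4.1** *If $h_t=p_t$ for all $t$, the solution for (4.3) is $\hat z=\sum_{t=0}^Ta_t(p_t+u_t)$, and*

$$\Big(\sum_{t>N}a_t^2\Big)^{1/2}\ge\tfrac14\rho^{N+1}\|\hat z\|. \tag{4.4}$$

*If only $\|h_t-p_t\|\le\epsilon:=1/(5\kappa_L(T+1)^{3/2})$ for all $t$, the solution $z^*$ satisfies*

$$\Big(\sum_{t>N}(u_t^Tz^*)^2\Big)^{1/2}\ge\tfrac16\rho^{N+1}\|z^*\|. \tag{4.5}$$

*Proof* Let $\hat A$ be the matrix $A_T$ with $p_t$ in place of $h_t$. Since $(c-L)a_t=r(a_{t-1}+a_{t+1})/2$ and $a_{T+1}=0$,

$$\hat A\hat z+\Psi(\hat z)=\frac r2\sum_{t=0}^T(a_{t-1}-a_{t+1})(p_t-u_t).$$

The vectors $p_t+u_t$ and $p_t-u_t$ are nonnegative and have disjoint supports, and $a_t$ decreases. Thus $\hat z$ is the solution. Moreover,

$$\|\hat z\|^2=2\sum_{j=1}^{2N+2}\sinh^2(j\theta)\le4\sum_{j=1}^{N+1}\sinh^2(2j\theta)\le16\cosh^2((N+1)\theta)\sum_{t>N}a_t^2,$$

which proves (4.4).

For (4.5), put $\delta=1/(5(T+1))=\kappa_L\epsilon\sqrt{T+1}$. The summands of $A-\hat A$ act on mutually orthogonal subspaces, so $\|A-\hat A\|\le r\epsilon$. Define $\nu_0=1$ and $\nu_t=h_{t-1}^Tz^*/a_{t-1}$ for $t\ge1$. Let the subscript $\ge t$ denote restriction to the layers $t,\ldots,T$.

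The vector $z^*_{\ge t}$ solves the linear complementarity problem with matrix $(A-LI)_{\ge t}$ and constant term $-r\nu_ta_{t-1}u_t$. If $\nu_t>0$, then $\nu_t\hat z_{\ge t}$ solves the problem with matrix $(\hat A-LI)_{\ge t}$ and the same constant term. Any two complementary pairs satisfy $(z-z')^T(w-w')\le0$. Consequently,

$$\|z^*_{\ge t}-\nu_t\hat z_{\ge t}\|\le\frac{r\epsilon\,\nu_t\|\hat z_{\ge t}\|}{\lambda_{\min}-L}\le\frac{\kappa_L-1}{2}\,\epsilon\sqrt{2(T+1)}\,\nu_ta_t\le(\delta-\epsilon)\nu_ta_t.$$

Since $u_t^T\hat z=a_t$ and $h_t^T\hat z\ge(1-\epsilon)a_t$, both $u_t^Tz^*$ and $h_t^Tz^*$ are at least $(1-\delta)\nu_ta_t$. By induction, $\nu_t\ge(1-\delta)^t>0$, and hence $u_t^Tz^*\ge\frac45a_t$. The case $t=0$ also gives $\|z^*\|\le\frac65\|\hat z\|$. Now (4.5) follows from (4.4). □

### 4.3 The number of linear stages

We use the Borsuk–Ulam theorem in the following form: a continuous odd map from the unit sphere of a space of dimension greater than $l$ into $R^l$ has a zero (Matoušek 2003).

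**Lemma 4.2** *Let $W\subset R^m$ be a subspace of dimension at most $d$, let $M_1,\ldots,M_l\in R^{m\times m}$, and let $m\ge d+l+1$. There is a unit vector $\xi\perp W$ such that the projection of $|\xi|$ onto*

$$W+\operatorname{span}\{M_1\xi,\ldots,M_l\xi\}$$

*has squared norm at most $d(d+l+1)/m$.*

*Proof* Let $P$ be the orthogonal projector onto $W$. Let $S$ consist of the $d+l+1$ indices with the smallest entries $P_{jj}$. Since $\operatorname{tr}P\le d$, every unit vector $y$ supported on $S$ satisfies

$$\|Py\|^2\le\sum_{j\in S}P_{jj}\le\frac{d(d+l+1)}m.$$

The vectors supported on $S$ and orthogonal to $W$ form a space of dimension at least $l+1$. On its unit sphere, the map

$$\xi\mapsto\big(|\xi|^T(I-P)M_i\xi\big)_{i=1}^l$$

is continuous and odd, so it has a zero. For this $\xi$, the projection in the statement equals $P|\xi|$. □

**Theorem 4.1** *For every deterministic method of width $K$ and every $N\ge1$, there is a problem satisfying (1.2), of dimension $n=O(\kappa_L^2N^4K^2(N+K)^2)$, for which*

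$$\|z^N-z^*\|\ge\tfrac16\rho^{N+1}\|z^*\|>0.$$

*The map $\Psi$ is affine and may be disclosed in advance. If $L=0$, it is constant.*

*Proof* Put $d=2KN+K^2$ and $m=\lceil4d^2/\epsilon^2\rceil$, with $\epsilon$ as in Lemma 4.1. Let $\xi_0=\zeta_0$ be the first coordinate vector. This fixes $\Psi$ in (4.3).

We choose $\xi_k,\zeta_k$ successively and answer stage $k$ using $A_k$. We shall ensure that $\|h_t-p_t\|\le\epsilon$ and that every block $v_i$ returned in stage $k$ satisfies

$$h_t^Tv_i=0\quad(t\ge k),\qquad u_t^Tv_i=0\quad(t>k). \tag{4.6}$$

Suppose the method submits $(E,F,b)$ in stage $k\le N$. Put

$$R=(E+F(I_K\otimes A_{k-1}))^{-1},\qquad v^\circ=Rb,\qquad Q=RF,$$

and denote the $n\times n$ blocks of $Q$ by $Q_{ij}$. Whatever $\xi_k$ is chosen, the solution of (4.1) for $A_k$ satisfies

$$v_i=v_i^\circ+r\sum_{j=1}^K\big[(h_{k-1}^Tv_j)\,Q_{ij}u_k+(u_k^Tv_j)\,Q_{ij}h_{k-1}\big]. \tag{4.7}$$

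Let $W$ be spanned by the vectors $(J_k^+)^Tv_i^\circ$ and $(J_k^+)^TQ_{ij}h_{k-1}$, together with the images of all previously returned blocks under $(J_k^+)^T$ and $(J_k^-)^T$. Then $\dim W\le d$. Choose $\xi_k$ by Lemma 4.2, applied to $W$ and the $K^2<d$ matrices $M_{ij}=(J_k^+)^TQ_{ij}J_k^-$.

The projection of $|\xi_k|$ onto $W'=W+\operatorname{span}\{M_{ij}\xi_k\}$ has squared norm at most $2d^2/m\le\epsilon^2/2$. Let $\zeta_k$ be the normalized component of $|\xi_k|$ orthogonal to $W'$. Then $\|h_k-p_k\|\le\epsilon$.

Both $u_k$ and $h_k$ are orthogonal to all earlier blocks. By (4.7), the new blocks satisfy $(J_k^+)^Tv_i\in W'$, so $h_k$ is orthogonal to them too. For $N<k\le T$, repeat the construction using only the previously returned blocks and no matrices $M_{ij}$. This establishes (4.6).

By (4.2) and (4.6), $A_Tv_i=A_kv_i$ for every block of stage $k$. Hence all answers are the exact answers for $A=A_T$.

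Let $\Pi$ be the permutation that exchanges the two halves of every layer $t>N$. The matrix $\Pi A\Pi$ is obtained by replacing $u_t$ by $-u_t$ for $t>N$. This preserves (4.6), so the method receives the same answers for $\Pi A\Pi$ and produces the same output. Since $\Psi(\Pi z)=\Pi\Psi(z)$, the two solutions are $z^*$ and $\Pi z^*$. They have equal norms, and (4.5) gives

$$\|z^*-\Pi z^*\|\ge2\Big(\sum_{t>N}(u_t^Tz^*)^2\Big)^{1/2}\ge\tfrac13\rho^{N+1}\|z^*\|.$$

The output is at least half this distance from one of them. □

**Remark 4.1** For $L=0$, Theorem 4.1 shows that relative error $\varepsilon\le1/6$ requires at least $\frac12(\sqrt\kappa-1)\ln\frac1{6\varepsilon}-1$ linear stages in the worst case over all dimensions. The classical factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, obtained with $\Omega=\sqrt{\lambda_{\min}\lambda_{\max}}\,I$, is therefore optimal among all methods of Definition 4.1.

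**Remark 4.2** The theorem also bounds triangular splitting methods. Number the coordinates so that the even layers come first. The hard matrices then have the form

$$A=\begin{pmatrix}cI&X\\X^T&cI\end{pmatrix},$$

and products with their triangular parts are obtained from products with $A$. On these matrices, a modulus-based AOR step is one linear stage. An accelerated AOR step of Huang and Ma (2018) takes two stages, one for each block. Its worst-case factor is thus at least $\rho^2$, whatever parameters are chosen from the computed iterates.

### 4.4 The number of evaluations and the optimal factor

The next bound adapts the classical lower bound for contractions (Nemirovsky 1991) to (1.1). A *randomized* method may also use random variables that are independent of the problem; its rules are assumed measurable.

**Theorem 4.2** *Let $L>0$, $N\ge1$ and $0<\beta<1$. For every deterministic or randomized method of width $K$, there is a problem satisfying (1.2), with $A=\lambda_{\min}I$ and $n=O(KN^4/\beta)$, such that with probability at least $1-\beta$,*

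$$\|z^N-z^*\|\ge\tfrac13L_1^N\|z^*\|>0.$$

*Proof* Use layers $t=0,\ldots,2N-1$ of $m$ coordinates each, and let $z^{[t]}$ be the component of $z$ in layer $t$. Choose a coordinate vector $f_t$ in each layer, uniformly and independently. Put $\delta=1/(2N+2)$ and $\nu=(1-\delta)L_1$, and define

$$\phi_t(z)=\big((1-\delta)\nu^t-\|z^{[t]}-\nu^tf_t\|\big)_+,\qquad \Psi(z)=-\lambda_{\min}f_0-L\sum_{t=1}^{2N-1}\phi_{t-1}(z)f_t.$$

Then $\Psi$ has Lipschitz constant at most $L$, and the solution is $z^*=\sum_t\nu^tf_t$.

Say that $z$ *hits* layer $t$ if $\|z^{[t]}-\nu^tf_t\|\le(1-\delta)\nu^t$. This implies $(f_t^Tz)^2\ge\delta\|z^{[t]}\|^2>0$. A point independent of $f_t$ therefore hits layer $t$ with probability at most $1/(\delta m)$.

Consider the run in which step $k$ is answered with the sum in $\Psi$ restricted to $t\le k-1$. The points of step $k$ are independent of $f_t$ for $t\ge k-1$, and the output is independent of $f_t$ for $t\ge N$. Take $m=\lceil2N(NK+1)/(\delta\beta)\rceil$. With probability at least $1-\beta$, none of these points hits any of the corresponding layers.

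On this event all returned germs are those of $\Psi$, so the run is the true one. Moreover,

$$\|z^N-z^*\|^2\ge(1-\delta)^2\sum_{t=N}^{2N-1}\nu^{2t}\ge\tfrac12(1-\delta)^{2N+2}L_1^{2N}\|z^*\|^2\ge\tfrac18L_1^{2N}\|z^*\|^2.$$

Averaging yields a fixed choice of the $f_t$ with the asserted property. □

Let $\mathcal E_N(K)$ be the infimum, over deterministic methods of width $K$, of the supremum of $\|z^N-z^*\|/\|z^*\|$ over all $n$ and all problems (1.1)–(1.2) with $z^*\ne0$.

**Theorem 4.3** *For all $K,N\ge1$,*

$$\frac{\gamma_*^{N+1}}6\le\mathcal E_N(K)\le\frac{2\gamma_*^{N-1}}{1-\gamma_*}.$$

*Hence $\mathcal E_N(K)^{1/N}\to\gamma_*$ uniformly in $K$, and Algorithm 2.1 with $\gamma=\gamma_*$ has the optimal convergence factor.*

*Proof* The upper bound is Theorem 3.1 with $z^0=0$. The lower bound follows from Theorem 4.1 if $\gamma_*=\rho$, and from Theorem 4.2 otherwise. □

### 4.5 Randomized methods

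Call a stage *$\chi$-stable* if

$$\lambda_{\max}\big\|(E+F(I_K\otimes A'))^{-1}F\big\|\le\chi$$

for every $A'$ admitted in Definition 4.1. Products with $A$ and the Newton systems of Sect. 4.1 are $\chi$-stable with $\chi=\lambda_{\max}/(\lambda_{\min}-L)$. An *answer with tolerance $\eta$* is any pair $(v,y)$ with

$$Ev+Fy=b,\qquad \|y-(I_K\otimes A)v\|\le\eta\lambda_{\max}\|v\|.$$

As in statistical query lower bounds (Feldman et al. 2017), the tolerance allows small correlations to be withheld.

**Theorem 4.4** *Let $N\ge1$, $\eta>0$ and $0<\beta<1$, and consider a randomized method of width $K$ whose stages are $\chi$-stable. There are a problem satisfying (1.2) and a rule for answering the stages with tolerance $\eta$ such that, with probability at least $1-\beta$,*

$$\|z^N-z^*\|\ge\tfrac14\gamma_*^{N+1}\|z^*\|>0.$$

*The dimension is polynomial in $N,K,\chi,1/\eta$ and $1/\beta$.*

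*Proof* By Theorem 4.2 we may assume $\gamma_*=\rho$. Use (4.3) with $m=s^2$ and $h_t=p_t$. Choose the $\xi_t$ independently, each with a uniformly random support of size $s$ and independent, equally likely entries $\pm s^{-1/2}$ on that support. For a fixed vector $x$ and a fixed matrix $M$,

$$\mathbb E(u_t^Tx)^2\le\frac{\|x\|^2}s,\qquad \mathbb E(p_t^Tx)^2\le\frac{\|x\|^2}s,\qquad \mathbb E(p_t^TMu_t)^2\le\frac{\|M\|^2}s. \tag{4.8}$$

The first two bounds follow from the Cauchy–Schwarz inequality on the support, which contains each index with probability $1/s$. For the third, fix the support and average over the signs.

Consider the run in which stage $k$ is answered exactly for $A_k$. If $b=0$, the answer is also exact for $A$. Otherwise its tolerance is at most $\sqrt{Y_k}$, where

$$Y_k=\frac1{\|v\|^2}\sum_{i=1}^K\sum_{t=k+1}^T\big[(p_{t-1}^Tv_i)^2+(u_t^Tv_i)^2\big].$$

The vector $v$ is independent of $\xi_t$ for $t>k$. By (4.8), all terms except those containing $p_k$ contribute at most $2T/s$ to $\mathbb EY_k$.

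For the remaining terms we use (4.7). There $v^\circ$ and $Q$ are independent of $\xi_k$. Stability gives $r\|Q\|\le\chi$, and hence $\|v^\circ\|\le(1+\chi)\|v\|$. The Cauchy–Schwarz inequality yields

$$\frac{\sum_i(p_k^Tv_i)^2}{\|v\|^2}\le2(1+\chi)^2\frac{\sum_i(p_k^Tv_i^\circ)^2}{\|v^\circ\|^2}+2r^2\sum_{i,j}\big[(p_k^TQ_{ij}u_k)^2+(p_k^TQ_{ij}p_{k-1})^2\big].$$

Thus $\mathbb EY_k\le C/s$, where $C=2T+6K^2(1+\chi)^2$. By Markov's inequality, all $N$ answers have tolerance $\eta$, except with probability at most $NC/(s\eta^2)$.

For $t>N$, the output of this run is independent of $\xi_t$. If its component in layer $t$ is nonzero, (4.8) shows that its squared cosine with $p_t+u_t$ exceeds $1/2$ with probability at most $4/s$. Outside this event, its distance from $a_t(p_t+u_t)$ is at least $a_t$. If this holds for all $t>N$, then (4.4) gives the required error.

Choose $s=\lceil(NC/\eta^2+4(N+1))/\beta\rceil$. Let the answering rule use $A_k$ in stage $k$ whenever this meets the tolerance, and $A$ otherwise. With probability at least $1-\beta$, the resulting run is the one just analyzed and has the required error. Averaging over the $\xi_t$ completes the proof. □

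## 5 Numerical comparison of the convergence factors

For $L=0$, the factors $f$ in (1.3) and $\gamma_*$ agree. For $L>0$ we have $\gamma_*<f$, because $L_1<f$ and $(1-L_1)(\sqrt{\kappa_L}+1)<\sqrt\kappa+1$.

Table 1 lists both factors and the corresponding asymptotic numbers of steps per decimal digit. The entries are values of (1.3) and (1.4), not results of test runs. A step with the factor $f$ requires a linear solve, whereas a step of Algorithm 2.1 requires one product with $A$.

**Table 1** Guaranteed convergence factors

| $\kappa$ | $L_1$ | $f$ | $\gamma_*$ | Steps per digit, $f$ | Steps per digit, $\gamma_*$ |
|---|---|---|---|---|---|
| $10^2$ | 0.5 | 0.90909 | 0.86761 | 24 | 16 |
| $10^2$ | 0.9 | 0.98182 | 0.93842 | 125 | 36 |
| $10^2$ | 0.999 | 0.99982 | 0.99900 | 12663 | 2301 |
| $10^4$ | 0.99 | 0.99980 | 0.99800 | 11627 | 1151 |

## 6 Conclusions

For the class (1.2), the optimal dimension-independent convergence factor of the deterministic methods in Definition 4.1 is $\gamma_*$. An explicit modulus-based iteration attains it, and adaptive parameter matrices, exact Newton systems and derivatives of $\Psi$ cannot improve it.

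The lower bounds concern the information obtained from linear stages and evaluations, and they require large dimension. They do not restrict methods that inspect the entries of $A$, apart from those in Remark 4.2, or methods for subclasses such as sparse $M$-matrices. We have not settled the case of randomized methods with exact linear solves.
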